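# Repeated Auctions with Patient Speculators: Exit Timing and Voting Power in DAOs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a speculator should redeem a share of a decentralized autonomous organization (DAO) that auctions one share per period and permits pro-rata exit at any time. The redemption value moves like a running average of auction prices. Speculators therefore face a many-player version of the Chow–Robbins $S_n/n$ problem, in which the value of the stopping problem feeds back into prices. For a large DAO with an infinite horizon and no discounting, we determine bids and the exit boundary in every symmetric equilibrium, up to an error inversely proportional to the number of shares held by regular members. Both come from an explicit solution of an obstacle problem for Burgers' equation. Almost surely, the speculators' share of the votes returns to zero infinitely often, while its upper limit is an explicit positive number that can exceed one half. We also identify when optimal timing raises or lowers the regular members' expected equity at late dates.

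## 1 Introduction

Some decentralized autonomous organizations (DAOs) sell their voting shares in a sequence of auctions and allow holders to hand them back for a part of the treasury. Eschenbaum and Greber show in [6] that this right attracts speculators, who buy only in order to redeem. One design they examine is the *atomic exit*, under which a holder can leave alone and at any time. They assume that a speculator who can leave does so at once.

In this paper, we let the speculator choose when to leave. Each auction moves the treasury per share in the way a new observation moves a sample mean. A share is therefore an option to stop a running average, which is the problem posed by Chow and Robbins in [2]. Two features set the DAO apart from that problem. Speculators bid the value of the option, so the prices being averaged depend on the solution. Moreover, each exit lowers the number of shares, and so changes the problem for those who stay.

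We solve this game when the horizon is infinite, speculators do not discount, and the DAO is large. Symmetric equilibria exist, and three results hold in all of them. First, bids are close to an explicit self-similar solution of Burgers' equation. With $K$ shares outstanding, exits begin when the treasury is near $\mu K+\gamma\sigma\sqrt K$, where $\mu$ and $\sigma$ are the long-run mean and standard deviation of the price. The constant $\gamma$ is larger than its classical value $0.8399$ and can be as large as about $1.086$. Second, the speculators' voting share never settles. It returns to zero infinitely often, and its upper limit is their long-run probability of winning an auction. Third, under a monotone hazard rate, optimal timing raises the regular members' expected equity per share at late dates $t$ by an amount of order at least $t^{-1/2}$. For some other distributions it lowers it.

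Our work is closest to the literature on the $S_n/n$ problem, which concerns one decision maker and independent, identically distributed increments. Dvoretzky proves in [4] that an optimal rule exists under finite variance. Shepp [12] and Walker [13] solve the Brownian version and obtain the constant $0.8399$. For coin tossing, Lai, Yao and AitSahlia [10] and Elton [5] expand the boundary to a finer order than we do here. Christensen and Fischer bound the discrete value in [3] by super- and subsolutions built from the continuous one. We use that method too, but with endogenous prices the bounds on values and on bids must be improved together. We know of no earlier solution in which the increments depend on the value function.

Our analysis also draws on work in economics. Garratt and Tröger [7] study speculators who buy at auction in order to resell, and Harrison and Kreps [8] show that an option to sell later is priced into an asset. Leahy shows in [11] that a competitive firm may ignore its rivals' future investment when timing its own. Our construction of an equilibrium uses a related observation of Abbring, Campbell, Tilly and Yang [1]: whenever symmetric players exit with positive probability, each is worth exactly the exit payoff.

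Section 2 describes the game, and Section 3 constructs an equilibrium and the limiting value function. Section 4 contains the main results. Section 5 treats exit taxes and discounting, and Section 6 concludes. The proofs are collected in the appendix.

## 2 Model Setup

We use the auction of [6] with pro-rata redemption and atomic exit. As there, shares are called *nouns*, regular members *nouners*, and speculators *arbitrageurs*. We depart from [6] in three ways: holders choose when to redeem, the horizon is infinite, and the discount factor $\delta\in(0,1]$ may equal one.

Nouners hold $M$ nouns and arbitrageurs hold $A$, so that $K=M+A$ are outstanding. The treasury is $S$, and $x=S/K$ is the *book value*. A subscript $t$ refers to the end of period $t$. Initially $M_0=N\ge1$ and $A_0=0$. Each period has two stages.

In the *auction stage*, one new noun is sold by English auction to $n\geq2$ nouners and one new arbitrageur. Nouners' valuations are independent across bidders and periods. Their distribution $F$ has a positive, continuous density $f$ on its support $[0,\bar v]$. Nouners bid their valuations and never redeem. Let $Y\ge Z$ be the two highest valuations, and let $G=F^n$. The arbitrageur chooses a cutoff $b\in[0,\bar v]$ and wins if $b>Y$. The price and the new book value are

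$$P(b)=\min\{Y,\max\{Z,b\}\},\qquad x'=\frac{Kx+P(b)}{K+1}.\tag{1}$$

We assume $x_0\le\bar v$, so that $x\in[0,\bar v]$ throughout. Above $\bar v$ there would be no reason to wait.

In the *redemption stage*, all arbitrageurs who hold a noun, including a new winner, decide simultaneously whether to redeem. Each redeemed noun is paid the book value and cancelled, which leaves the book value unchanged. An arbitrageur who buys at price $p$ in period $t$ and redeems in period $\tau$ earns $\delta^{\tau-t}x_\tau-p$. As is usual in optimal stopping, never redeeming yields $\limsup_{s}\delta^{s-t}x_s-p$. An arbitrageur who loses her auction earns zero.

The public history records prices, the type of each winner, and the number of redemptions. In a *symmetric equilibrium*, strategies depend only on this history, all current holders redeem independently with a common probability $q$, and no arbitrageur gains from deviating at any history. Let $V$ be the value of a noun to a holder at the start of a redemption stage, and $W$ its value at the end of the period. Then $V=\max\{x,\mathbb E[W\mid\text{she stays}]\}$ and $W=\delta\,\mathbb E V'$, where $V'$ is next period's $V$. If $V(p)$ is the value after winning at price $p$, a cutoff $b$ earns

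$$\int_0^b\big(V(p)-p\big)\,dG(p).\tag{2}$$

Our benchmark is *immediate exit*, in which each winning arbitrageur must redeem at once and hence bids $b=x$. The atomic-exit bid in [6] differs from this by $O(1/K)$.

## 3 Preliminaries

We first record how the price responds to the arbitrageur's bid. Let $m(b)=\mathbb E P(b)$, with $P(b)$ defined by (1) for all real $b$.

**Lemma 1 (Prices).** *The derivative $m'=nF^{n-1}(1-F)$ is Lipschitz and takes values in $[0,\frac12]$. The function $m$ has a unique fixed point $\mu$, and $0<\mu<\bar v$.*

*Proof.* See Appendix A.1.

The results depend on $\mu$ and three further numbers,

$$\theta=m'(\mu)\in(0,\tfrac12],\qquad \sigma^2=\operatorname{Var}P(\mu),\qquad g=F(\mu)^n .$$

An arbitrageur who bids $\mu$ wins with probability $g$. With probability $\theta$ she loses but sets the price. For two nouners with uniform valuations on $[0,1]$, the case simulated in [6], we have $\mu=\theta=\frac12$, $\sigma^2=\frac1{48}$ and $g=\frac14$.

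**Lemma 2 (Existence).** *For every $\delta\in(0,1]$, the system*

$$v_K(x)=\max\{x,w_K(x)\},\qquad w_K(x)=\delta\,\mathbb E\,v_{K+1}\!\Big(\frac{Kx+P(b_K(x))}{K+1}\Big),\qquad b_K(x)=v_{K+1}\!\Big(\frac{Kx+b_K(x)}{K+1}\Big)\tag{3}$$

*has a least solution among families of nondecreasing, 1-Lipschitz maps $v_K:[0,\bar v]\to[0,\bar v]$. There is a symmetric equilibrium with $V=v_K(x)$, $W=w_K(x)$ and cutoffs $b_K(x)$.*

*Proof.* See Appendix A.2.

The number of rival holders does not appear in (3), because rivals leave only when a holder is content to leave as well. With $\delta=1$ and a fixed bid, the first two equations are the Chow–Robbins recursion. The third adds the feedback.

The following heuristic suggests the limit of (3) when $\delta=1$. Write $s=S-\mu K$, and suppose that a noun is worth $\mu+u(K,s)$. Bids then exceed $\mu$ by about $u$, so $s$ has drift about $\theta u$ and variance about $\sigma^2$ per auction. While holders wait, their value is a martingale. This gives the backward Burgers equation

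$$u_K+\theta uu_s+\tfrac12\sigma^2u_{ss}=0,\tag{4}$$

with the obstacle $u\ge s/K$. We solve it by the Hopf–Cole substitution [9]. For $\nu>0$, let

$$\psi_\nu(z)=\int_0^\infty \omega^{\nu-1}e^{z\omega-\omega^2/2}\,d\omega .$$

**Lemma 3 (Exit Constant).** *For each $\theta\in(0,\frac12]$ there is a unique $\gamma\in(0,(1-\theta)^{-1/2})$ such that*

$$\psi_\nu'(\gamma)=\theta\gamma\,\psi_\nu(\gamma),\qquad\text{where }\ \nu=\theta\big(1-(1-\theta)\gamma^2\big).\tag{5}$$

*It is strictly increasing in $\theta$ and tends to the Shepp–Walker constant $0.83992\ldots$ as $\theta\to0$. The function $\phi=\psi_\nu'/(\theta\psi_\nu)$ has the following properties.*

*(i) The function $u(K,s)=\sigma K^{-1/2}\phi\big(s/(\sigma\sqrt K)\big)$ solves (4).*

*(ii) We have $\phi(\gamma)=\gamma$, $\phi'(\gamma)=1$ and $\phi''(\gamma)>0$. For $z<\gamma$, we have $\phi(z)>\max\{z,0\}$ and $0<\phi'(z)<1$.*

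*(iii) On each half-line $(-\infty,B]$ there is a constant $C$ such that $|\phi^{(j)}(z)|\le C(1+|z|)^{-j-1}$ for $0\le j\le3$, and $\phi'(z)\ge C^{-1}(1+|z|)^{-2}$.*

*Proof.* See Appendix A.3.

Solving (5) numerically gives $\gamma\approx1.086$ at $\theta=\frac12$. Let $\bar\phi(z)$ equal $\phi(z)$ for $z\le\gamma$ and $z$ for $z\ge\gamma$. Our candidates for the value of a noun and the exit boundary are

$$H(K,x)=\mu+\frac{\sigma}{\sqrt K}\,\bar\phi\Big(\frac{\sqrt K(x-\mu)}{\sigma}\Big),\qquad \beta_K=\mu+\frac{\gamma\sigma}{\sqrt K}.$$

## 4 Main Results

Our first result shows that these candidates describe every symmetric equilibrium, including those that are not Markov.

**Proposition 1 (Equilibrium).** *Let $\delta=1$. There are constants $N_0$ and $D$, depending only on $F$ and $n$, such that the following holds in every symmetric equilibrium and at every history with $M\ge N_0$.*

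*(i) The value $V$ at a redemption stage, and the cutoff $b$ at an auction stage, lie within $D/M$ of $H(K,x)$.*

*(ii) No holder redeems if $x\le\beta_K-D/M$. Holders redeem with positive probability if $x\ge\beta_K+D/M$. All holders redeem if $x\ge\beta_M+D/M$.*

*Proof.* See Appendix A.4.

Since $H\ge\max\{x,\mu\}$, arbitrageurs bid at least $\mu-D/M$ even when the treasury is empty. Under immediate exit they would then bid nothing. When $K$ is of the same order as $M$, part (ii) locates the treasury level at which exits begin to within a bounded amount, that is, to within the proceeds of a bounded number of auctions.

Exits do not turn into runs. Each one makes the book value more volatile and raises the boundary for the remaining holders. Let $k^*=\gamma^2\sigma^2/(x-\mu)^2$ if $x>\mu$, and $k^*=\infty$ otherwise.

**Corollary 1 (Partial Exit).** *Let $\delta=1$ and fix $\Lambda\geq1$. In any symmetric equilibrium, consider a redemption stage with $N_0\le M<K\le\Lambda M$. With probability at least $1-K^{-2}$, the number of nouns left after it is*

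$$\min\{K,\max\{M,k^*\}\}+O\big(\sqrt{K\log K}\big),$$

*where the constant depends only on $F$, $n$ and $\Lambda$.*

*Proof.* See Appendix A.5.

The premium of $H$ over $\max\{x,\mu\}$ is at most of order $K^{-1/2}$. Its effect on ownership, however, does not vanish as the DAO grows.

**Proposition 2 (Voting Share).** *Let $\delta=1$ and $N\ge N_0$. In every symmetric equilibrium, almost surely,*

$$A_t=0\ \text{ for infinitely many } t,\qquad\text{and}\qquad \limsup_{t\to\infty}\frac{A_t}{K_t}=g .$$

*Proof.* See Appendix A.7.

Under immediate exit, arbitrageurs hold no votes between auctions. Here every one of them eventually redeems, yet in the uniform example they repeatedly come to hold almost a quarter of the votes.

The peak can be arbitrarily close to one. Take $\bar v=1$ and $\varepsilon<\frac18$, and choose $F$ with $F(\varepsilon^3)=1-\varepsilon$ and $F(\frac12)=1-\varepsilon/2$. Then $\mu\ge\mathbb EZ\ge\varepsilon^2/8>\varepsilon^3$, so $g\ge(1-\varepsilon)^n$. A right designed to protect minorities can thus give speculators a majority again and again.

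We next ask who bears the cost of this timing. Define the nouners' *equity per noun* as the treasury net of the value of arbitrageurs' claims,

$$r_t=\frac{S_t-A_tW_t}{M_t}.$$

Under immediate exit, $r_t$ is the book value.

**Proposition 3 (Members' Equity).** *Let $\delta=1$ and $N\ge N_0$. Under immediate exit, $\sqrt t\,(\mathbb Er_t-\mu)\to0$. If $\theta\ne g$, then in every symmetric equilibrium*

$$\liminf_{t\to\infty}\frac{\sqrt t\,(\mathbb Er_t-\mu)}{\theta-g}>0 .$$

*Hence, for all large $t$, optimal timing raises expected equity if $F(\mu)<n/(n+1)$ and lowers it if $F(\mu)>n/(n+1)$.*

*Proof.* See Appendix A.8.

The premium that arbitrageurs place on a noun has two effects. With probability $g$ an arbitrageur wins, and the premium is a claim on the treasury. With probability $\theta$ she sets the price, and a nouner pays the premium into the treasury. The proposition concerns equity and not welfare, since the gain comes from prices that nouners pay. A standard condition settles the sign.

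**Corollary 2 (Hazard Rate).** *If $f/(1-F)$ is nondecreasing, then $F(\mu)<n/(n+1)$ for every $n\ge2$.*

*Proof.* See Appendix A.9.

For small $\varepsilon$, the example following Proposition 2 has the opposite sign.

## 5 Extensions

### 5.1 Exit Tax

Under Mechanism 2 of [6], a holder receives only a fraction $\chi\in(0,1]$ of the book value. We consider the version in which the remainder is burned. Let $\mu_\chi$ be the fixed point of $\chi m$.

**Corollary 3 (Exit Tax).** *Let $\delta=1$, and let $N$ be sufficiently large given $F$, $n$ and $\chi$. In every symmetric equilibrium, $\limsup_t A_t/K_t=F(\mu_\chi)^n$ almost surely. This peak is at most $\kappa\in(0,1)$ if and only if $\chi\le \hat b/m(\hat b)$, where $F(\hat b)^n=\kappa$.*

*Proof.* See Appendix A.10.

In the uniform example, $m(b)=\frac13+b^2-\frac23b^3$. A tax of about $5.6\%$ lowers the peak from $25\%$ to $20\%$.

### 5.2 Discounting

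The model in [6] has $\delta<1$. The next result shows how that case relates to ours.

**Proposition 4 (Discounting).** *(i) For each $K$, the functions $v_K$, $w_K$ and $b_K$ of Lemma 2 increase uniformly to their undiscounted versions as $\delta\uparrow1$. (ii) If $\delta<1$, then in every symmetric equilibrium all holders redeem whenever $(1-\delta)Mx>\delta\bar v$.*

*Proof.* See Appendix A.11.

The order of limits therefore matters. At a given size, the equilibrium of Lemma 2 has nearly the undiscounted values and bids if arbitrageurs are patient enough. At a given $\delta<1$, the assumption of immediate exit in [6] is justified once one period's interest on the nouners' part of the treasury exceeds the highest possible price. We claim the long-run results only for $\delta=1$.

## 6 Conclusion

A pro-rata exit right is an option on a running average of auction prices. For a large DAO with undiscounted payoffs, we have priced this option in every symmetric equilibrium, taking account of its effect on those prices. Speculators then take part whatever the size of the treasury, and they repeatedly build up and unwind a sizeable block of votes. Under a monotone hazard rate their timing adds to the members' expected equity, so the concern it raises is one of control. Asymmetric equilibria, and timing under a positive forking threshold, remain open.

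## A Proofs

### A.1 Proof of Lemma 1

For $b\in[0,\bar v]$ we have $m(b)=\int_0^b\Pr(Y>p)\,dp+\int_b^{\bar v}\Pr(Z>p)\,dp$, and $m$ is constant on either side of this interval. Hence

$$m'=nF^{n-1}(1-F)\le(1-1/n)^{n-1}\le\tfrac12 .$$

This derivative is Lipschitz because $f$ is bounded. Finally, $m$ is a contraction with values in $[\mathbb EZ,\mathbb EY]\subset(0,\bar v)$. ∎

### A.2 Proof of Lemma 2

*The least solution.* Given a family $v$ in the stated class, the last equation of (3) defines $b_K(x)$ as the fixed point of a nondecreasing contraction. It is nondecreasing in $x$ and in $v$. It is 1-Lipschitz in $x$, because $\Delta b\le(K\Delta x+\Delta b)/(K+1)$ for $\Delta x\geq0$.

The first two equations therefore define an order-preserving map of the class into itself, which is continuous under uniform convergence for each $K$. Its iterates $v^j$, starting from $v^0_K(x)=x$, increase. They converge uniformly for each $K$ by equicontinuity, and their limit $v$ is the least solution.

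*Strategies.* Let arbitrageurs bid $b_K(x)$. If the other holders redeem with probability $q$, a holder who stays finds $J=M+1+\mathrm{Bin}(A-1,1-q)$ nouns outstanding. If $w_K(x)>x$, set $q=0$. Otherwise, set $q=1$ if $w_{M+1}(x)\le x$, and let $q$ be the smallest root of $\mathbb Ew_J(x)=x$ if not. In each case $\max\{x,\mathbb Ew_J(x)\}=v_K(x)$, and the prescribed actions attain this maximum.

*Verification.* Consider $\delta^tv_K(x)$ at successive redemption stages, frozen at the discounted payout once a given holder redeems. This is a bounded supermartingale under any plan of hers, and a martingale under the prescribed one. Since $v_K(x)\ge x$, no plan yields more than $v_K(x)$. The prescribed plan yields exactly this amount provided that $\lim\delta^tv=\limsup\delta^tx_t$ almost surely on the event that she never redeems. That is clear if $\delta<1$.

For $\delta=1$, consider the chain in which bids are $b_K$ and nobody redeems. The bids associated with $v^j$ are at most $b_K$, and $v^j$ is nondecreasing. Induction on $j$ then gives $v^j\le\mathbb E[\sup_{s\ge t}x_s\mid\mathcal F_t]$ at each date $t$ of this chain, and the same bound follows for $v$. The right side converges almost surely to $\limsup x_s$. Thus $\limsup v=\limsup x$ on the chain.

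In the game, suppose the holder never redeems. Either $v=x$ at infinitely many stages, or from some date on $q=0$ and the path coincides with the chain started at that date. In both cases $\lim v=\limsup x$ almost surely. Hence $V=v_K(x)$ and $W=w_K(x)$.

Finally, the integrand in (2) is strictly decreasing and vanishes at $b_K(x)$, so the bid is optimal. ∎

### A.3 Proof of Lemma 3

For any $\nu>0$, integration by parts gives $\psi_\nu''=z\psi_\nu'+\nu\psi_\nu$. Hence $\phi=\psi_\nu'/(\theta\psi_\nu)$ satisfies

$$\phi'=\nu/\theta+z\phi-\theta\phi^2,\qquad \phi''+2\theta\phi\phi'=\phi+z\phi'.\tag{6}$$

The second identity is (i).

The number $\theta\phi^{(j)}(z)$ is the $(j+1)$-th cumulant of the law with density proportional to $\omega^{\nu-1}e^{z\omega-\omega^2/2}$. In particular, $\phi$ and $\phi'$ are positive. As $z\to-\infty$, the variable $|z|\omega$ converges with all its moments to a Gamma variable of shape $\nu$. So $\theta\phi^{(j)}(z)\sim\nu\,j!\,|z|^{-j-1}$, which gives (iii).

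Now let $\nu$ depend on $\gamma$ as in (5). The difference $\phi(\gamma)-\gamma$ is continuous in $\gamma$ and positive at $\gamma=0$. As $\gamma\uparrow(1-\theta)^{-1/2}$, we have $\nu\to0$ and $\psi_\nu(\gamma)\to\infty$, while $\psi_\nu'(\gamma)$ stays bounded. The difference becomes negative, so a root exists.

At any root, (6) gives $\phi'(\gamma)=1$ and $\phi''(\gamma)=2(1-\theta)\gamma$. For $z<\gamma$ we have $0<\phi<\gamma$. Since $\theta\le\frac12$, the map $a\mapsto\gamma a-\theta a^2$ is increasing on $[0,\gamma]$, and so

$$\phi'<\nu/\theta+\gamma\phi-\theta\phi^2\le\nu/\theta+(1-\theta)\gamma^2=1 .$$

This also gives $\phi(z)>z$, and (ii) follows.

For uniqueness and strict monotonicity, suppose that $(\theta_1,\gamma_1)\ne(\theta_2,\gamma_2)$ both satisfy (5), with $\theta_1\le\theta_2$ and $\gamma_1\ge\gamma_2$. Put $C_i=\nu_i/\theta_i$. Then

$$C_2-C_1=(\theta_2-\theta_1)\gamma_2^2+(1-\theta_1)(\gamma_1^2-\gamma_2^2)>0 .$$

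Since $\phi_i\sim C_i/|z|$, the difference $\Delta=\phi_2-\phi_1$ is positive near $-\infty$. By (6),

$$\Delta'=\big(z-\theta_1(\phi_1+\phi_2)\big)\Delta+\big[C_2-C_1-(\theta_2-\theta_1)\phi_2^2\big].$$

The bracket is nonnegative for $z\le\gamma_2$, so $\Delta(\gamma_2)>0$. This contradicts $\phi_1(\gamma_2)\ge\gamma_2=\phi_2(\gamma_2)$.

As $\theta\to0$, we have $\nu\psi_\nu\to1$ locally uniformly, and (5) becomes $\gamma=(1-\gamma^2)\int_0^\infty e^{\gamma\omega-\omega^2/2}d\omega$. The unique root of this equation is the constant of [12, 13]. ∎

### A.4 Proof of Proposition 1

All constants depend only on $F$ and $n$, and $N_0$ is chosen last. For $c\in[-1,\bar v]$, let $z=\sqrt K(x-c)/\sigma$ and

$$H_c(K,x)=c+\sigma K^{-1/2}\bar\phi(z),\qquad U_c(K,x)=c+\sigma K^{-1/2}\phi(z).$$

Thus $H=H_\mu$. Lemma 3 gives four facts.

* **(H1)** We have $\max\{x,c\}\le H_c\le\max\{x,\,c+\gamma\sigma K^{-1/2}\}$.
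* **(H2)** $H_c$ is nondecreasing and 1-Lipschitz in each of $x$ and $c$.
* **(H3)** The derivative $\partial_KH_c=-\frac\sigma2K^{-3/2}(\bar\phi-z\bar\phi')$ lies in $[-CK^{-3/2},0]$. So redemptions never lower $H_c$, and one auction changes it by $O(1/K)$.
* **(H4)** If $d=c+\gamma\sigma K^{-1/2}-x\ge0$, then $C^{-1}\min\{d,\sqrt Kd^2\}\le H_c-x\le C\sqrt Kd^2$.

Fix a history at which nouners hold $L\ge N_0$ nouns. We work with this history and all its continuations, at which $K\ge L$. We trap $V$ between two functions $H_c$ and move their centers $c$ geometrically towards $\mu$.

**Step 1: one auction.** We claim that there is $D_1\ge8$ with the following property. If $\eta\ge D_1/L$, $c=\mu\pm\frac34\eta\in[-1,\bar v]$, $z\le\gamma$, and the bid is $b=H_c(K,x)\pm\frac38\eta$, then

$$\pm\big(\mathbb E\,U_c(K+1,x')-H_c(K,x)\big)\le-\frac{\eta\,\phi'(z)}{8K}.\tag{7}$$

Put $s=K(x-c)$, so that $U_c=c+u(K,s)$. The auction adds the bounded amount $\zeta=P(b)-c$ to $s$. We have $u_s=\phi'(z)/K$. By Lemma 3(iii), $u_{ss}=O(\phi'(z)K^{-3/2})$, and $u_{sss}$ and $u_{Ks}$ are $O(\phi'(z)K^{-2})$. So is $u_{KK}$, as one sees by differentiating $u_K=-\frac\sigma2K^{-3/2}(\phi''+2\theta\phi\phi')$. These bounds hold throughout the step, over which $z$ stays bounded above and $1+|z|$ changes by a bounded factor. Taylor's formula and (4) give

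$$\mathbb E\,U_c(K+1,x')-H_c(K,x)=\frac{\phi'(z)}K\Big[m(b)-c-\theta u+O\big(K^{-1/2}|\mathbb E\zeta^2-\sigma^2|+K^{-1}\big)\Big].$$

Here $0<u\le\gamma\sigma K^{-1/2}$ and $b=\mu+u\pm\frac98\eta$. Hence $|\mathbb E\zeta^2-\sigma^2|=O(\eta+K^{-1/2})$. By Lemma 1, $m(\mu+u)=\mu+\theta u+O(1/K)$, and so

$$\pm\big(m(b)-c-\theta u\big)\le\tfrac9{16}\eta-\tfrac34\eta+O(1/K).$$

The errors total $O(\eta K^{-1/2}+K^{-1})$, which is at most $\eta/16$ when $D_1$ and $N_0$ are large. This proves (7).

**Step 2: the upper bound.** Suppose that $V\le H_{\mu+\eta}$ at all the histories considered, where $D_1/L\le\eta\le\bar v-\mu$. Let $c=\mu+\frac34\eta$. We show that $V\le H_c$.

By (H2) and (H3), for $D_1$ large, the value of winning at any price is at most $\bar b=H_c(K,x)+\frac38\eta$. By (2), every optimal cutoff is at most $\bar b$. Since $H_c$ is nondecreasing in $x$, it suffices to bound its drift under the bid $\bar b$.

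Lemma 3(ii) shows that $\bar\phi\le\phi$ up to a fixed distance beyond $\gamma$. For $z\le\gamma$ we may therefore replace $U_c$ by $H_c$ in (7). For $z\ge\gamma$ we have $\bar b=x+\frac38\eta$, so $x'$ is 1-Lipschitz in $x$ and $\mathbb EH_c(K+1,x')-x$ is nonincreasing in $x$. Comparing with $z=\gamma$ gives

$$\mathbb EH_c(K+1,x')\le x-\frac{\eta}{8K}\qquad\text{for }z\ge\gamma.\tag{8}$$

Thus $H_c$ is a bounded supermartingale as long as nobody redeems.

Starting from any redemption stage, let $\tau$ be the first one with $q>0$. At that stage $V=x$. Hence the initial value is $\mathbb Ex_\tau$, with $x_\infty=\limsup x_t$. By (H1) and optional stopping, it is at most $H_c$, as claimed.

The hypothesis holds for $\eta=\bar v-\mu$, because $H_{\bar v}\ge\bar v$. Iterating and using (H2), we obtain $V\le H_{\mu+D_1/L}$. One more application with $\eta=D_1/L$, together with (8), shows that at the end of a period

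$$W\le x-K^{-2}\qquad\text{if }x\ge\beta_K+D_1/L.\tag{9}$$

**Step 3: the lower bound.** Let $\mathcal R_c$ be the set of states with

$$x<c+\gamma\sigma K^{-1/2}-(\bar v+1)/K .$$

The right side decreases in $K\ge N_0$, so redemptions do not lead out of $\mathcal R_c$. An auction held in $\mathcal R_c$ ends at a state with $z<\gamma$, where $U_c=H_c$. By (H4), there is a constant $D_2$ such that $H_c-x\le e:=D_2L^{-3/2}$ outside $\mathcal R_c$.

Suppose that $V\ge H_{\mu-\eta}-e$ at all the histories considered, where $D_1/L\le\eta\le\mu+1$. Let $c=\mu-\frac34\eta$. We show that $V\ge H_c-e$.

As in Step 2, every optimal cutoff is at least $H_c(K,x)-\frac38\eta$. Consider a holder who waits until the first redemption stage that begins outside $\mathcal R_c$. Until then, $H_c$ is a bounded submartingale by (7) and (H3), whatever the other holders do. Since $|z|=O(\sqrt K)$, Lemma 3(iii) shows that its drift at each auction is at least $\eta/(CK^2)$.

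She redeems almost surely. Indeed, on the event that she does not, the drifts of the submartingale are almost surely summable, so $\sum_tK_t^{-2}<\infty$. The martingale part of $x_t$ then converges. Also $K_t\to\infty$, so $\limsup x_t\le c$. But bids are at least $\mu-\frac98\eta$, so expected prices are at least $\mu-\frac9{16}\eta=c+\frac3{16}\eta$. The drift of $x_t$ is thus eventually at least $\eta/(8(K_t+1))$. These terms have an infinite sum, because $K_t$ grows by at most one per period. This contradicts $x_t\le\bar v$.

Optional stopping now shows that her plan earns at least $H_c-e$, as claimed.

The hypothesis holds for $\eta=\mu+1$, because $H_{-1}(K,x)=x$ for $K\geq N_0$. Iterating, we obtain $V\ge H_{\mu-D_1/L}-e$. One more application with $\eta=D_1/L$ gives $W\ge H_c-e$ on $\mathcal R_c$. If $x\le\beta_K-D/L$ with $D$ large, then the state lies in $\mathcal R_c$, and (H4) gives $H_c-x\ge(D_2+1)L^{-3/2}$. Hence

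$$W\ge x+K^{-2}\qquad\text{if }x\le\beta_K-D/L.\tag{10}$$

**Step 4: conclusion.** Take $L=M$ and enlarge $D$ if necessary. Steps 2 and 3 and (H2) give the bound on $V$. The bound on $b$ follows from (2) and (H3).

For (ii), note that $\beta_k$ decreases in $k$. If $x\le\beta_K-D/M$, then (10) makes staying strictly better however many others leave. If $x\ge\beta_M+D/M$, then (9) makes redeeming strictly better however many others leave. If $x\ge\beta_K+D/M$, then (9) rules out $q=0$. ∎

### A.5 Proof of Corollary 1

We may assume that $K$ is large. On $(0,2K]$ the slope of $k\mapsto\beta_k$ is at most $-C^{-1}K^{-3/2}$, and $D/M\le D\Lambda/K$. By (9) and (10), there is therefore a constant $D_3$ with the following property. If a holder stays and $J$ nouns are left, then $W-x\ge K^{-2}$ for $J\le k^*-D_3\sqrt K$, and $W-x\le-K^{-2}$ for $J\ge k^*+D_3\sqrt K$. Here $J=M+1+\mathrm{Bin}(A-1,1-q)$, and always $|W-x|\le\bar v$.

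If $q>0$, then $\mathbb E[W-x\mid\text{she stays}]\le0$, so $\Pr(J>k^*-D_3\sqrt K)\ge1/(1+\bar vK^2)$. Hoeffding's inequality gives $\mathbb EJ\ge k^*-O(\sqrt{K\log K})$. Likewise, $q<1$ implies $\mathbb EJ\le k^*+O(\sqrt{K\log K})$.

Moreover, $\mathbb EJ$ lies in $[M,K]$, equals $K$ if $q=0$, and equals $M+1$ if $q=1$. So it is within $O(\sqrt{K\log K})$ of $\min\{K,\max\{M,k^*\}\}$. The actual number of nouns left differs from $J$ by at most one, and Hoeffding's inequality completes the proof. ∎

### A.6 Long-Run Estimates

Let $y_t=x_t-\mu$ and $y_t^-=\max\{-y_t,0\}$. Write $\mathbb E_t$ for expectation at the end of period $t$, and $\Delta$ for the change over the next period. From here on, implied constants may depend on $N$. We take $N_0$ so large that $\gamma\sigma N_0^{-1/2}+D/N_0\le(\bar v-\mu)/4$.

**Lemma 4 (Long Run).** *Let $\delta=1$ and $N\ge N_0$. In any symmetric equilibrium, and under immediate exit:*

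*(i) $\Pr(M_t<\varepsilon t)\le e^{-\varepsilon t}$ for some $\varepsilon>0$;*

*(ii) $\mathbb Ey_t^2=O(t^{-1}\log t)$, and in equilibrium also $\mathbb E(y_t^-)^2=O(t^{-1})$;*

*(iii) $\|M_t-(1-g)t\|_2=O(\sqrt{t\log t})$, and $M_t/t\to1-g$ almost surely.*

*Proof.* In both regimes, the next bid satisfies

$$b\le\max\{x,\beta_K\}+\frac DM,\qquad 2|m(b)-\mu|\le|b-\mu|\le\max\Big\{|y|,\frac{\gamma\sigma}{\sqrt K}\Big\}+\frac DM .\tag{11}$$

(i) Let $Q_t=M_t(\lambda-x_t)$ with $\lambda>\bar v$. Then $\Delta Q=(\lambda-x_{t+1})\Delta M-M_t\Delta x$ and $|M_t\Delta x|\le\bar v$.

If $y_t\ge(\bar v-\mu)/2$, then $A_t=0$, by Proposition 1(ii) in the case of an equilibrium. By (11), $\mathbb E_t[-M_t\Delta x]\ge(\bar v-\mu)/16$. Otherwise the bid is bounded away from $\bar v$, so $\mathbb E_t\Delta M$ is bounded away from zero. For large $\lambda$, therefore, $Q_t$ has bounded increments and a drift bounded below by a positive constant. Since $Q_t\le\lambda M_t$, Azuma's inequality gives (i). In particular, $\mathbb EM_t^{-j}=O(t^{-j})$ for $j=1,2$.

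(ii) By (11), $2y(m(b)-\mu)\le y^2+O(1/M)$. With (1), this gives

$$\mathbb E_ty_{t+1}^2\le\Big(1-\frac1{K_t+1}\Big)y_t^2+O(M_t^{-2}).$$

Since $K_t\le N+t$, the sequence $(N+t)\mathbb Ey_t^2$ increases by at most $O(1/t)$ per period, which proves the first bound.

In equilibrium, $m(b)-\mu\ge-D/M$. The inequality $(y_{t+1}^-)^2\le(y_t^-)^2-2y_t^-\Delta y+(\Delta y)^2$ then gives the same recursion for $(y_t^-)^2$ with the factor $1-2/(K_t+1)$. This proves the second bound.

(iii) By (11), $\mathbb E_t\Delta M=1-\mathbb E_tG(b)=1-g+O(|y_t|+M_t^{-1/2})$. By (i) and (ii), the sum of the errors is $O(\sqrt{t\log t})$ in $L^2$. The martingale part of $M_t$ is $O(\sqrt t)$ in $L^2$. Almost sure convergence follows along the squares from the Borel–Cantelli lemma, and then for all $t$ by monotonicity. ∎

### A.7 Proof of Proposition 2

Let $\xi_t=\sqrt{N+t}\,y_t$. We first show that almost surely $\limsup\xi_t=\infty$ and $\liminf\xi_t=-\infty$.

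By Lemma 4(i), almost surely $M_t\ge\varepsilon t$ for all large $t$. We start each process below at an arbitrary large date and stop it if this inequality fails. We may thus assume that $\varepsilon t\le M_t\le K_t\le N+t$.

Then $|\Delta\xi|=O(t^{-1/2})$. The variance of $P(b)$ is bounded below uniformly in $b$, because $Z\le P(b)\le Y$ and the events $\{Y<\bar v/3\}$ and $\{Z>2\bar v/3\}$ have positive probability. So $\mathbb E_t(\Delta\xi)^2\ge1/(Ct)$. Moreover,

$$\mathbb E_t\Delta\xi=\sqrt{N+t+1}\,\Big[\frac{\mathbb E_tm(b)-\mu-y_t}{K_t+1}+\frac{y_t}{2(N+t+1)}\Big]+O(t^{-3/2}).$$

By (11), there is a constant $B_0>0$ such that, for every $B$,

$$\operatorname{sign}(\xi_t)\,\mathbb E_t\Delta\xi\le O(t^{-3/2})\ \text{ if }|\xi_t|\ge B_0,\qquad |\mathbb E_t\Delta\xi|\le C_B/t\ \text{ if }|\xi_t|\le B.\tag{12}$$

While $|\xi_t|\ge B_0$, the process $|\xi_t|$ is therefore a nonnegative supermartingale up to summable errors. So almost surely $|\xi_t|$ does not tend to infinity.

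Fix $B\ge B_0$. By (12), for large $\lambda$ and all large $t$ with $\xi_t\le B$,

$$\mathbb E_te^{\lambda\Delta\xi}\ge1+\lambda\mathbb E_t\Delta\xi+\tfrac14\lambda^2\mathbb E_t(\Delta\xi)^2\ge1+1/t .$$

Thus $e^{\lambda\xi_t}$, stopped when $\xi_t$ exceeds $B$, is a bounded submartingale. On the event that it is never stopped, it converges and $\sum_te^{\lambda\xi_t}/t<\infty$. This forces $\xi_t\to-\infty$, so the event is null. Hence $\limsup\xi_t=\infty$, and the same argument applies to $-\xi_t$.

It follows that $x_t\ge\beta_{M_t}+D/M_t$ infinitely often. At these dates $A_t=0$, by Proposition 1(ii).

For the upper limit, Lemma 4(iii) gives $A_t/K_t\le1-M_t/(N+t)\to g$. Conversely, fix an integer $\Lambda>1$ and consider a large date $t$ with $\xi_t\le-B$ and $M_t\ge\varepsilon t$. At this date $s=S-\mu K\le-\varepsilon B\sqrt t/2$.

Up to date $\Lambda t$ we have $\beta_K-D/M\ge\mu$, so nobody redeems while $s<0$. During this time the increments of $s$ are bounded, and by the first inequality in (11) their conditional means are at most $Ct^{-1/2}$. By Kolmogorov's maximal inequality, if $B$ is large given $\Lambda$, then $s$ stays negative until $\Lambda t$ with conditional probability at least $\frac12$.

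Almost surely there are infinitely many such dates, and we choose them successively so that the intervals $(t,\Lambda t]$ are disjoint. By the conditional Borel–Cantelli lemma, infinitely many of these intervals contain no redemption. For them,

$$A_{\Lambda t}\ge(\Lambda-1)t-(M_{\Lambda t}-M_t)=g(\Lambda-1)t+o(t).$$

Since $K_{\Lambda t}\le N+\Lambda t$, we obtain $\limsup A_t/K_t\ge g(1-1/\Lambda)$. Now let $\Lambda\to\infty$. ∎

### A.8 Proof of Proposition 3

Let $R_t=M_t(r_t-\mu)=S_t-A_tW_t-\mu M_t$, and let $I$ indicate that the arbitrageur wins in period $t+1$. At the start of that period's redemption stage, the expected sum of the payouts and $A_{t+1}W_{t+1}$ is $(A_t+I)V$. Since $\mathbb E_t[A_tV]=A_tW_t$,

$$\mathbb E_t\Delta R=\mathbb E_t\big[P(b)-IV-(1-I)\mu\big].$$

In both regimes $V=b+O(1/M_t)$ after a win. Also,

$$m(b)-\mu-G(b)(b-\mu)=(\theta-g)(b-\mu)+O\big((b-\mu)^2\big).$$

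Writing $b_{t+1}$ for the bid in period $t+1$, we obtain from (11) and Lemma 4 that

$$\mathbb ER_{t+1}-\mathbb ER_t=(\theta-g)\,\mathbb E(b_{t+1}-\mu)+O(t^{-1}\log t).\tag{13}$$

Next, $r_t-\mu=y_t-(A_t/M_t)(W_t-x_t)$, where $A_t\le t$ and $|W_t-x_t|\le|y_t|+O(M_t^{-1/2})$. Lemma 4(i) and (ii) give $\|r_t-\mu\|_2^2=O(t^{-1}\log t)$. By Lemma 4(iii) and the Cauchy–Schwarz inequality,

$$\mathbb ER_t=(1-g)\,t\,(\mathbb Er_t-\mu)+O(\log t).\tag{14}$$

Under immediate exit, $b_{t+1}=r_t$. Then (13) and (14) give

$$\mathbb ER_{t+1}=(1+\rho/t)\,\mathbb ER_t+O(t^{-1}\log t),\qquad \rho=\frac{\theta-g}{1-g}<\frac12 .$$

Hence $\mathbb ER_t=O(t^{\rho'})$ for every $\rho'>\max\{\rho,0\}$. The first claim follows from (14).

In equilibrium, Proposition 1 and (H3) give

$$b_{t+1}-\mu\ge\sigma(N+t)^{-1/2}\bar\phi(\xi_t/\sigma)-D/M_t .$$

By Lemma 4(ii), there is a $B$ with $\Pr(\xi_t\ge-B)\ge\frac12$ for all $t$. Since $\bar\phi$ is positive and increasing, $\mathbb E(b_{t+1}-\mu)\ge t^{-1/2}/C$ for large $t$. Summing (13) and using (14) proves the second claim.

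Finally, $\theta-g=F(\mu)^{n-1}\big(n-(n+1)F(\mu)\big)$. ∎

### A.9 Proof of Corollary 2

Let $F(b_0)=a=n/(n+1)$, and let $\lambda$ be the hazard rate at $b_0$. By Appendix A.1,

$$m(b_0)-b_0=\int_{b_0}^{\bar v}\Pr(Z>p)\,dp-\int_0^{b_0}F(p)^n\,dp .$$

Substitute $\omega=F(p)$. The hazard rate is at least $\lambda$ in the first integral and at most $\lambda$ in the second, so

$$\lambda\big(m(b_0)-b_0\big)\le\int_a^1\Big(\frac{1-\omega^n}{1-\omega}-n\omega^{n-1}\Big)d\omega-\int_0^a\frac{\omega^n}{1-\omega}\,d\omega=\sum_{j=1}^n\frac1j-\log(n+1)-1+a^n .$$

For $n=2$ the right side is $\frac{17}{18}-\log3<0$. For $n\ge3$, the first two terms sum to less than Euler's constant, which is below $0.578$, and $a^n\le\frac{27}{64}<0.422$. So $m(b_0)<b_0$ in all cases, and hence $\mu<b_0$. ∎

### A.10 Proof of Corollary 3

Redemptions leave the payout $\chi x$ unchanged, and the payout follows (1) with $\chi P(b)$ in place of $P(b)$. The proofs of Lemmas 2 and 4 and of Propositions 1 and 2 use only the following properties of this increment:

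* It lies in $[0,\bar v]$ and is nondecreasing and 1-Lipschitz in $b$.
* Its variance is bounded below uniformly in $b$.
* Its mean has a Lipschitz derivative with values in $[0,\frac12]$, and a fixed point in $(0,\bar v)$ at which that derivative is positive.

All three hold for $\chi P(b)$. The payoff (2) and the winning probability $G(b)$ are unchanged, and in the last equation of (3) the winning price is multiplied by $\chi$. The proofs therefore apply with $\mu_\chi$, $\chi m'(\mu_\chi)$ and $\chi^2\operatorname{Var}P(\mu_\chi)$ in place of $\mu$, $\theta$ and $\sigma^2$. Finally, $\mu_\chi\le\hat b$ if and only if $\chi m(\hat b)\le\hat b$. ∎

### A.11 Proof of Proposition 4

(i) By induction, each iterate $v^j$ in Appendix A.2 is continuous and nondecreasing in $\delta$. Exchanging the suprema over $j$ and over $\delta<1$ gives monotone convergence of $v_K$. It is uniform by equicontinuity, and (3) transfers it to $b_K$ and $w_K$.

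(ii) Each later auction raises the book value by at most $\bar v/M$. Waiting $j\ge1$ periods therefore yields at most

$$\delta^j\Big(x+\frac{j\bar v}M\Big)<\delta^jx\Big(1+j\,\frac{1-\delta}\delta\Big)\le x .$$

Never redeeming yields zero, which is less than $x$. ∎
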